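# Decoding Phased Elimination: One Shot Inverse Reinforcement Learning on Convex Bodies Around the Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) infers a reward function from behavior. For stochastic linear bandits, Guha et al. [2024] estimate the reward parameter from one run of Phased Elimination. They need the optimal arm, the optimal reward, the active sets, and a geometric exponent $\omega>1$. We show that on convex action sets the run reveals much more. Suppose that the action set is a known convex body with the origin in its interior (or the boundary of one), that the optimal arm is unique, and that the demonstrator uses exact G-optimal designs. Then, with high probability, the arms played in each late phase determine the demonstrator's preceding least-squares estimate *exactly*. The resulting estimator sees only the actions, grouped by phase. It improves the bound of Guha et al. when $\omega>1$, and it remains consistent on polytopes. Under Gaussian noise, on compact sets of such parameters, and as the demonstrator's failure probability vanishes, observing the actions is asymptotically equivalent in Le Cam's sense to also observing every reward before the last phase. The error bounds and the equivalence extend to sufficiently fine finite nets and sufficiently accurate designs.

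## 1 INTRODUCTION

Reward functions are hard to specify by hand, and IRL aims to recover them from demonstrations. An optimal demonstrator is of limited help, because many reward functions explain the same behavior [Ng and Russell, 2000]. A demonstrator who is still learning reveals more, since her exploration depends on how much worse the alternatives are.

Guha et al. [2024] used this idea in $d$-dimensional linear bandits. Their inverse learner watches $T$ rounds of Phased Elimination, and is given the active sets, the optimal arm $a^*$, and the optimal reward $\mu^*$. Under a geometric assumption with exponent $\omega>1$, their Theorem 4.1 bounds the relative error, up to constants of the action set, by

$$\mathcal O\Big(d^{\frac{2\omega-1}{2\omega}}\,J^{\frac{\omega-1}{\omega}}\,T^{-\frac{\omega-1}{2\omega}}\Big).\tag{1}$$

Here $J$ is the demonstrator's logarithmic confidence factor, which is at least $d$ for a dense action set. This leaves a basic question open: *how much does an observer lose by not seeing the rewards?*

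**Contributions.** We consider action sets that densely cover the boundary of a convex body around the origin, and parameters whose optimal face is small (for example, a single point). The demonstrator's designs must be nearly exact, and the demonstration must be long enough. Assumption 4.1 makes these conditions precise. Our learner is given none of $a^*$, $\mu^*$, or the active sets.

- **Decoding.** With high probability, we reconstruct the demonstrator's internal estimate in every late phase before the last. The reconstruction is exact if the designs are exact and the action set contains the boundary (Theorem 4.1).
- **Sharper and more general error bounds.** Let the mesh and the design tolerance be $\mathcal O(1/T)$. At a fixed confidence level, and when near-optimal arms are spread with exponent $\omega$, we replace $J^{(\omega-1)/\omega}$ in (1) by $J^{-1/(2\omega)}$. Without any spread condition, the error after $L$ phases is $\mathcal O(\sqrt{d/(JL)})$ (Theorem 4.2).
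- **Asymptotically no loss of information.** Under Gaussian noise and with tolerances $\mathcal O(T^{-3/2})$, the observer can simulate the rewards of all phases but the last. The total variation error vanishes uniformly on compact sets of these parameters, provided the demonstrator's failure probability does (Theorem 5.1). Any procedure that uses these rewards can therefore be matched, in any bounded loss, by one that uses only the actions.

Our hypotheses and those of Guha et al. are not nested, since theirs allow some sparse action sets that ours exclude. Proposition 4.1 shows that on a sparse set, estimation without side information can be impossible.

**Outline.** Section 2 reviews related work, and Section 3 sets up the problem. Section 4 presents the estimator and its guarantees. Section 5 gives the information-theoretic results. All proofs are in the appendix.

## 2 RELATED WORK

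### 2.1 INVERSE REINFORCEMENT LEARNING

Jacq et al. [2019] study IRL from an agent who is still learning. Guo et al. [2022] introduced the inverse multi-armed bandit problem, and read each reward gap from the time at which the arm is abandoned. Guha et al. [2024], the closest work to ours, assign a common approximate reward to $d$ recently eliminated arms and solve for the parameter. The idea that the elimination threshold carries the reward scale is due to Guo et al. and Guha et al. Abdel Sadek et al. [2026] show that a no-regret guarantee alone does not in general identify rewards.

Internal estimates have been recovered from *randomized* multi-armed policies. Petriconi et al. [2026] invert sampling probabilities, known or estimated, to obtain a learner's gap estimates. Chen and Andrews [2023] show that the assignment probabilities of batched Thompson sampling, together with one further statistic of the rewards, are sufficient for the batches before the last. We use the realized actions of a deterministic policy and no statistic of the rewards.

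### 2.2 STOCHASTIC LINEAR BANDITS

Phased Elimination and its analysis are standard [Lattimore and Szepesvári, 2020, Chapters 21–22]. Banerjee et al. [2022] relate the curvature of the action set to the information that a low-regret learner collects. Li and Zhong [2026] observe that a G-optimal design can put no weight on the optimal arm. Our Lemma 4.2 places the entire support of a late design on the elimination hyperplane. Recovering a linear rule from points on its decision boundary is familiar from adversarial learning [Lowd and Meek, 2005].

## 3 PROBLEM FORMULATION

### 3.1 STOCHASTIC LINEAR BANDITS

Let $d\ge2$ and let $\mathcal A\subset\mathbb R^d$ be compact. Playing $a_t\in\mathcal A$ yields the reward $x_t=\langle\theta^*,a_t\rangle+\eta_t$, where $\eta_t$ is conditionally 1-sub-Gaussian. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_V^2=u^\top Vu$, and

$$h(u)=\max_{a\in\mathcal A}\langle u,a\rangle .$$

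The optimal reward is $\mu^*=h(\theta^*)$, attained at $a^*$. The *gap* of an arm $a$ is $\mu^*-\langle\theta^*,a\rangle$.

### 3.2 PHASED ELIMINATION

Fix $\iota\in(0,1]$, $\delta\in(0,1)$, $\kappa\in[0,1/8]$ and $M\ge e^d$. Guha et al. take $M=|\mathcal A|$. Put

$$\epsilon_\ell=2^{-\ell},\qquad J_\ell=\log\frac{M\ell(\ell+1)}{\delta},\qquad n_\ell=\frac{2dJ_\ell}{\iota^2\epsilon_\ell^2},\qquad J=J_L .$$

**Algorithm 1: Phased Elimination.** Set $\mathcal A_1=\mathcal A$. For $\ell=1,\dots,L$:

1. Choose a distribution $\pi_\ell$ on at most $d^2$ arms of $\mathcal A_\ell$ such that $W_\ell=\sum_a\pi_\ell(a)aa^\top$ satisfies
$$\|a\|^2_{W_\ell^{-1}}\le(1+\kappa)d\ \text{ on }\mathcal A_\ell,\qquad \|a\|^2_{W_\ell^{-1}}\ge(1-\kappa)d\ \text{ on }\operatorname{supp}\pi_\ell.\tag{2}$$
2. Play each arm $a$ exactly $\lceil n_\ell\pi_\ell(a)\rceil$ times. Let $I_\ell$ be the set of these rounds.
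3. Compute $V_\ell=\sum_{t\in I_\ell}a_ta_t^\top$ and $\theta_\ell=V_\ell^{-1}\sum_{t\in I_\ell}a_tx_t$.
4. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\max_{b\in\mathcal A_\ell}\langle\theta_\ell,b-a\rangle\le2\epsilon_\ell\}$.

By the theorem of Kiefer and Wolfowitz [1960], a design on a compact spanning set is G-optimal exactly when (2) holds with $\kappa=0$, and one exists with at most $d(d+1)/2$ atoms. For $\kappa>0$, (2) is the usual two-sided stopping rule of numerical solvers [Todd, 2016].

If $\mathcal A_\ell$ does not span $\mathbb R^d$, the algorithm works in its span, using pseudoinverses and the dimension of the span in (2). The design and the order of play are fixed measurable functions of the earlier phases.

Let $T$ be the total number of rounds. Since $n_\ell\le|I_\ell|\le n_\ell+d^2\le2n_\ell$ and $n_{\ell+1}\ge4n_\ell$, we have

$$n_L\le T\le3n_L,\qquad\text{that is,}\qquad \frac{2dJ}{\iota^2T}\le\epsilon_L^2\le\frac{6dJ}{\iota^2T}.\tag{3}$$

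Let $\mathcal E$ be the event that $|\langle\theta_\ell-\theta^*,a\rangle|\le\epsilon_\ell/4$ for all $\ell<L$ and all $a\in\mathcal A_\ell$. Its failure probability will be bounded by

$$p=2^{d/2}\sum_{\ell<L}\exp\Big(-\frac{J_\ell}{36\iota^2}\Big).$$

If $\iota\le1/6$, then $p\le\delta$. For every $\iota\le1$, we have $p\le2^{d/2}L(\delta/M)^{1/36}$.

### 3.3 INVERSE REINFORCEMENT LEARNING

The inverse learner knows $\mathcal A$ and the thresholds $\epsilon_\ell$. It observes $a_1,\dots,a_T$, grouped by phase, and must estimate $\theta^*$.

## 4 METHODOLOGY AND MAIN RESULT

A G-optimal design plays only the active arms whose rewards it predicts least precisely. When the active set is a small cap of a convex body, we will show that all these arms lie on the hyperplane that cuts off the cap:

$$\langle\theta_\ell,a\rangle=\tau_\ell,\qquad\text{where }\tau_\ell=h(\theta_\ell)-2\epsilon_\ell .$$

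The arms of phase $\ell+1$ therefore reveal $w=\theta_\ell/\tau_\ell$. The depth of the cut gives the scale, because $h(w)-1=2\epsilon_\ell/\tau_\ell$.

**Algorithm 2: Inverse Estimator.**

1. For each $\ell<L$, compute
$$w_\ell=V_{\ell+1}^{-1}\sum_{t\in I_{\ell+1}}a_t,\qquad \tilde\theta_\ell=\frac{2\epsilon_\ell\,w_\ell}{h(w_\ell)-1},\qquad \varphi_\ell=\frac1{\operatorname{tr}V_\ell^{-1}}.$$
2. With $k=\lfloor L/2\rfloor$, return
$$\hat\theta=\frac{\sum_{\ell=k}^{L-1}\varphi_\ell\tilde\theta_\ell}{\sum_{\ell=k}^{L-1}\varphi_\ell}.$$

Any quantity whose formula is undefined is set to zero. Each phase costs one matrix inversion and one linear optimization over $\mathcal A$.

### 4.1 ASSUMPTIONS ON THE ACTION SET

Let $K$ be a compact convex set that contains the ball of radius $r>0$ about the origin and lies in the ball of radius $R$. Define

$$\mu=\max_{y\in K}\langle\theta^*,y\rangle,\qquad\Delta(y)=\mu-\langle\theta^*,y\rangle,\qquad K(s)=\{y\in K:\Delta(y)\le s\}.$$

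Note that $r\|\theta^*\|\le\mu\le R\|\theta^*\|$.

Call $\theta^*$ *regular* if its optimal face $K(0)$ has diameter less than $r/8$. Every parameter with a unique maximizer is regular. This covers Lebesgue-almost every parameter, because the support function of $K$ is differentiable almost everywhere. If $K$ is strictly convex, it covers every nonzero parameter.

For regular $\theta^*$, let $\ell_0$ be the least $\ell\ge1$ with $\epsilon_\ell\le\mu/20$ and $\operatorname{diam}K(3\epsilon_\ell)\le r/8$. It is finite by compactness, and it depends only on $K$ and $\theta^*$.

**Assumption 4.1.** *We have $\mathcal A\subseteq K$, and every point of $\partial K$ is within distance $\gamma\ge0$ of an arm. The parameter $\theta^*$ is regular, $L\ge2\ell_0$, and the total tolerance $\zeta=\gamma/r+\kappa$ satisfies*

$$\sqrt d\,\zeta\mu\le\epsilon_L/1000 .$$

We call $\zeta=0$ the *exact case*. It includes $\mathcal A=K$ and $\mathcal A=\partial K$ with G-optimal designs.

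To compare with Guha et al., we say that an instance is *$(\omega,c)$-spread*, for $\omega>1$ and $c>0$, if there are $d$ arms with gaps at most $5\epsilon_L$ whose matrix has smallest singular value at least $c\,\epsilon_L^{1/\omega}$. Their geometric assumption serves to supply such arms, arranged as a simplex around $a^*$. The Euclidean ball has $\omega=2$. Algorithm 2 uses neither $\omega$ nor these arms.

### 4.2 ERROR BOUND

The first lemma is standard, and is a version of Lemma 4.1 of Guha et al.

**Lemma 4.1.** *For every compact action set, $\mathbb P(\mathcal E)\ge1-p$. On $\mathcal E$, for $\ell\le L$, the set $\mathcal A_\ell$ contains every arm with gap at most $3\epsilon_\ell$. If $\ell\ge2$, it contains no arm with gap above $5\epsilon_\ell$.*

The second lemma is the main new ingredient.

**Lemma 4.2 (Designs lie on the cut).** *Under Assumption 4.1 and on $\mathcal E$, for $\ell_0\le\ell<L$, every arm $a$ played in phase $\ell+1$ satisfies*

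$$\tau_\ell\le\langle\theta_\ell,a\rangle\le\tau_\ell+8\zeta\mu .$$

**Theorem 4.1 (Decoding).** *Under Assumption 4.1 and on $\mathcal E$, for $\ell_0\le\ell<L$,*

$$\|\tilde\theta_\ell-\theta_\ell\|\le\frac{60\sqrt d\,\zeta\mu^2}{r\epsilon_\ell},\qquad |h(\tilde\theta_\ell)-\mu^*|\le\frac{\epsilon_\ell}4+\frac{7\sqrt d\,\zeta\mu^2}{\epsilon_\ell}.$$

*In the exact case, $\tilde\theta_\ell=\theta_\ell$.*

In the exact case, the optimal reward is thus estimated to within $\epsilon_L/2=\mathcal O(\iota^{-1}\sqrt{dJ/T})$. The errors of the demonstrator's estimates are conditionally centered, so averaging over phases reduces them.

**Theorem 4.2 (Estimation error).** *Suppose Assumption 4.1 holds. Let $\alpha\in(0,1)$ and $D=30\sqrt d\,\zeta\mu^2/(r\epsilon_L)$. Each of the following holds with probability at least $1-p-\alpha$.*

*(a) Without further assumptions,*
$$\|\hat\theta-\theta^*\|\le\frac{8\iota\mu}{r}\sqrt{\frac{d\log(e/\alpha)}{JL}}+D .$$

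*(b) If the instance is $(\omega,c)$-spread,*
$$\|\hat\theta-\theta^*\|\le\frac{14\,\iota^{1/\omega}\sqrt{\log(e/\alpha)}}{c}\cdot\frac{d^{\frac{2\omega-1}{2\omega}}}{J^{\frac1{2\omega}}\,T^{\frac{\omega-1}{2\omega}}}+D .$$

By (3), $D\le22\,\iota\zeta(\mu^2/r)\sqrt{T/J}$. This term is zero in the exact case and of lower order when $\zeta=\mathcal O(1/T)$.

At fixed $\alpha$, part (b) then improves (1) by the factor $J^{1-1/(2\omega)}\ge\sqrt d$, up to instance constants. A larger $J$ helps the observer, because a more cautious demonstrator keeps a wider active set at a given time. Part (a) gives consistency for every convex body around the origin and every regular parameter. This includes polytopes, where no exponent $\omega>1$ is available.

Much coarser nets suffice if we only want the order of (1) without side information and $\omega\le 2$.

**Corollary 4.1 (Coarse nets).** *Suppose Assumption 4.1 holds and the instance is $(\omega,c)$-spread. On $\mathcal E$, the estimator $\check\theta=h(\tilde\theta_k)\,w_{L-1}$ satisfies*

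$$\|\check\theta-\theta^*\|\le\frac{2\sqrt d}{c}\,\epsilon_L^{\frac{\omega-1}\omega}+\frac{2(3+\mu)}{r}\sqrt{\epsilon_L}.$$

For $1<\omega\le2$ and fixed $\iota$, (3) shows that this is at most of the order of (1). The mesh may here be of order $\epsilon_L/\sqrt d$.

### 4.3 DISCUSSION OF THE ASSUMPTIONS

Neither regularity nor density can simply be removed.

**Proposition 4.1.** *In each setting below, there are a demonstrator with exact G-optimal designs and two fixed distinct parameters such that, for every $L$, one action sequence has probability at least $1-p$ under both.*

1. *The action set is $[-1,1]^2$, and the optimal face is an edge.*
2. *The action set is a certain compact subset of the unit circle, the optimal arm is unique, and both instances are $(2,1)$-spread.*

## 5 INFORMATION-THEORETIC EQUIVALENCE AND LOWER BOUND

In this section the noise is i.i.d. $\mathcal N(0,1)$. Let $Y$ be the actions, grouped by phase. Let $X$ consist of $Y$ and all rewards of phases $1,\dots,L-1$. These are all the rewards on which the demonstrator ever acts.

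**Theorem 5.1 (The actions are asymptotically sufficient).** *Let $\Theta$ be a compact set of regular parameters for $K$, and let $L\ge2$. Suppose that $\mathcal A\subseteq K$, that every point of $\partial K$ is within $\gamma$ of an arm, and that $\zeta=\gamma/r+\kappa\le n_L^{-3/2}$. Then there is a randomized map $\Psi$ such that*

$$\sup_{\theta\in\Theta}\ \mathrm{TV}\big(\mathrm{Law}_\theta(\Psi(Y)),\ \mathrm{Law}_\theta(X)\big)\le2p+C\sqrt{\frac{\log L}{L}} .$$

*The map may depend on $\Theta$, $\mathcal A$ and the demonstrator's algorithm, but not on $\theta$. The constant $C$ depends only on $d,K,\Theta,\iota$. If every $\theta\in\Theta$ gives an $(\omega,c)$-spread instance, the last term can be replaced by $C'\sqrt L\,\epsilon_L^{(\omega-1)/\omega}$, where $C'$ also depends on $c$.*

Since $Y$ is a function of $X$, this bounds the Le Cam distance between the two experiments. The distance tends to zero as $L\to\infty$ and $p\to0$.

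Concretely, take any procedure based on $X$ and any loss with values in $[0,1]$. Applying that procedure to $\Psi(Y)$ changes its risk by at most the stated bound, at every $\theta\in\Theta$. The loss may depend on $L$, for instance by rescaling the error. Hiding these rewards therefore changes neither the attainable rates nor the attainable limiting error distributions.

Finally, we bound what any estimator can achieve. We use the two-point method, as Guo et al. and Guha et al. do.

**Theorem 5.2.** *Let $\mathcal A$ be a compact subset of the ball of radius $R$, and let $z$ be a unit vector. Put $b_1=R$. For $\ell\ge2$, let $b_\ell$ be the maximum of $|\langle z,a\rangle|$ over arms with gap at most $5\epsilon_\ell$. Let $\Gamma=\sum_{\ell\le L}n_\ell b_\ell^2$. Under one of $\theta^*$ and $\theta^*+z/\sqrt{8\Gamma}$, any given estimator has error at least $1/\sqrt{32\Gamma}$ with probability at least $3/8-p/2$, even if it sees all rewards.*

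Suppose that, for all $s$, the arms with gap at most $s$ lie within $\mathcal O(s^{1/\omega})$ of $a^*$. Taking $z\perp a^*$ gives

$$\Gamma=\mathcal O\Big(dJ\iota^{-2}\sum_{\ell\le L}\epsilon_\ell^{2/\omega-2}\Big).$$

A polytope with a unique optimal vertex has $\omega=1$. For fixed $d$, the lower bound is then of order $\iota/\sqrt{JL}$, which matches Theorem 4.2(a). For $\omega>1$ and fixed $d$, it is of order $\iota^{1/\omega}J^{-1/(2\omega)}T^{-(\omega-1)/(2\omega)}$, the order in Theorem 4.2(b).

## 6 DISCUSSION

Under our assumptions, Phased Elimination discloses its estimates through the support of its designs. This removes the need for side information and makes the inverse problem asymptotically as informative as the forward one.

The results have several limitations. The burn-in $\ell_0$ grows as $\theta^*$ approaches zero or the normal of a large face. The designs must be nearly exact, so a demonstrator who accepts a constant-factor approximation is not covered. The upper and lower bounds differ by a factor of $d$, besides instance constants. We also do not claim that $\Psi$ can be sampled efficiently. It would be interesting to find the coarsest net on which Theorem 5.1 still holds.

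## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $K,\ r,\ R$ | Convex body and its inner and outer radii about the origin |
| $h$ | Support function of $\mathcal A$ |
| $\mu^*,\ a^*$ | Optimal reward and a maximizer over $\mathcal A$ |
| $\mu,\ y^*$ | Optimal reward and a maximizer over $K$ |
| $K(s)$ | Points of $K$ with reward at least $\mu-s$ |
| $\gamma,\ \kappa,\ \zeta$ | Mesh, design tolerance, and total tolerance |
| $\theta_\ell,\ \tilde\theta_\ell$ | Demonstrator's estimate and its reconstruction |
| $\tau_\ell$ | Elimination level $h(\theta_\ell)-2\epsilon_\ell$ |
| $\mathcal E,\ p$ | Accuracy event and the bound on its failure probability |

## B TECHNICAL LEMMAS

Under Assumption 4.1, we can round points of $K$ to arms. Given $y\in K\setminus\{0\}$, scale it by a factor at least one to reach $\partial K$, and let $[y]$ be an arm within $\gamma$ of the resulting point. Then

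$$\langle u,[y]\rangle\ge\langle u,y\rangle-\gamma\|u\|\qquad\text{whenever }\langle u,y\rangle\ge0.\tag{4}$$

In particular,

$$0\le\mu-\mu^*\le\gamma\|\theta^*\|\le\zeta\mu\le\epsilon_L/1000.\tag{5}$$

Our first two lemmas pass from bounds on near-optimal arms to bounds on $K$.

**Lemma B.1.** *Suppose Assumption 4.1 holds and $\epsilon_L\le\epsilon\le\mu/20$. If $|\langle u,a\rangle|\le b$ on $\mathcal A\cap K(3\epsilon)$, then $\|u\|\le2b\mu/(r\epsilon)$, and $|\langle u,y\rangle|\le1.01b$ on $K(2.9\epsilon)$.*

*Proof.* Assume $u\ne0$. If $y\in K(2.9\epsilon)$, then $\langle\theta^*,y\rangle>0$, so (4) and (5) give $[y]\in K(3\epsilon)$. Applying (4) to $u$ or $-u$ yields

$$|\langle u,y\rangle|\le b+\gamma\|u\|.$$

Let $\lambda=\epsilon/\mu$ and $y_\pm=(1-\lambda)y^*\pm\lambda ru/\|u\|$. These points lie in $K$, and $\Delta(y_\pm)\le\lambda(\mu+r\|\theta^*\|)\le2\epsilon$. Therefore

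$$\lambda r\|u\|=\tfrac12\langle u,y_+-y_-\rangle\le b+\gamma\|u\|.$$

Since $\gamma\le\zeta r\le\lambda r/1000$, we get $\|u\|\le2b/(\lambda r)$, and hence $\gamma\|u\|\le b/500$. □

**Lemma B.2.** *Let $s>0$. If $|\langle\vartheta-\theta^*,y\rangle|\le b\le s/2$ on $K(s)$, then $\langle\vartheta,y\rangle\le\mu-s+b$ on $K\setminus K(s)$.*

*Proof.* For $y\in K\setminus K(s)$, let $y'$ be the point of the segment from $y^*$ to $y$ with $\Delta(y')=s$. Then

$$\langle\vartheta,y'\rangle\le\mu-s+b\le\mu-b\le\langle\vartheta,y^*\rangle.$$

So $\langle\vartheta,\cdot\rangle$ is nonincreasing along the segment, and $\langle\vartheta,y\rangle\le\langle\vartheta,y'\rangle$. □

The next lemma uses the method of mixtures [see Abbasi-Yadkori et al., 2011].

**Lemma B.3.** *Let $B_1,\dots,B_m$ be predictable matrices. Let $Z_1,\dots,Z_m$ be adapted vectors with $\mathbb E[e^{\langle u,Z_j\rangle}\mid\mathcal F_{j-1}]\le e^{\|u\|^2/2}$ for all $u$. Put $S=\sum_jB_jZ_j$ and $U=\sum_j\|B_j\|_F^2$. For every constant $v>0$,*

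$$\mathbb E\Big[\sqrt{\tfrac v{v+U}}\ \exp\Big(\frac{\|S\|^2}{2(v+U)}\Big)\Big]\le1 .$$

*Proof.* Fix $y$, $B$ and $s>b=\|B\|_F^2$. Let $Z$ satisfy the stated moment bound, and let $g$ be an independent standard Gaussian vector. Then

$$\begin{aligned}\mathbb E\,e^{\|y+BZ\|^2/(2s)}&=\mathbb E\,e^{\langle g,\,y+BZ\rangle/\sqrt s}\le\mathbb E\,e^{\langle g,y\rangle/\sqrt s+\|B^\top g\|^2/(2s)}\\&=\det(I-BB^\top/s)^{-1/2}\exp\big(\tfrac12y^\top(sI-BB^\top)^{-1}y\big)\\&\le\sqrt{\tfrac s{s-b}}\ e^{\|y\|^2/(2(s-b))}.\end{aligned}$$

The last step uses $\det(I-BB^\top/s)\ge1-b/s$ and $BB^\top\preceq bI$. Write $S_j,U_j$ for the partial sums, and apply this bound conditionally with $y=S_{j-1}$, $B=B_j$ and $s=v+U_j$. It shows that the expression in the lemma, evaluated at $(S_j,U_j)$, is a supermartingale starting at one. □

## C PHASED ELIMINATION PROOFS

### C.1 PROOF OF LEMMA 4.1

Since $V_\ell\succeq n_\ell W_\ell$, condition (2) gives

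$$\|a\|_{V_\ell^{-1}}^2\le\frac{9d}{8n_\ell}=\frac{9\iota^2\epsilon_\ell^2}{16J_\ell}\qquad\text{for }a\in\mathcal A_\ell.\tag{6}$$

Let $Z_\ell=V_\ell^{-1/2}\sum_{t\in I_\ell}a_t\eta_t$. The actions of a phase are fixed at its start, so $Z_\ell$ satisfies the moment bound of Lemma B.3. With $g$ an independent standard Gaussian vector,

$$\mathbb Ee^{\|Z_\ell\|^2/4}=\mathbb Ee^{\langle g,Z_\ell\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}.$$

By Markov's inequality and a union bound, with probability at least $1-p$ we have $\|Z_\ell\|^2\le J_\ell/(9\iota^2)$ for all $\ell<L$. In that case $|\langle\theta_\ell-\theta^*,a\rangle|\le\|a\|_{V_\ell^{-1}}\|Z_\ell\|\le\epsilon_\ell/4$ on $\mathcal A_\ell$, so $\mathcal E$ holds.

The inclusions follow by induction from $\mathcal A_1=\mathcal A$. An arm with gap at most $3\epsilon_{\ell+1}=1.5\epsilon_\ell$ is in $\mathcal A_\ell$ and has estimated gap at most $2\epsilon_\ell$, so it survives. Comparing any survivor with $a^*\in\mathcal A_\ell$ shows that its gap is at most $2.5\epsilon_\ell=5\epsilon_{\ell+1}$. □

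### C.2 THE ACTIVE SETS ARE CAPS

We next show that only the most recent cut matters.

**Lemma C.1.** *Under Assumption 4.1 and on $\mathcal E$, the set $\mathcal A_\ell$ contains $\mathcal A\cap K(3\epsilon_\ell)$ and spans $\mathbb R^d$ for $\ell_0\le\ell\le L$. Moreover, for $\ell_0\le\ell<L$:*

1. *$r\|\theta_\ell\|\le1.5\mu$, and $|\langle\theta_\ell-\theta^*,y\rangle|\le0.2525\epsilon_\ell$ on $K(2.9\epsilon_\ell)$.*
2. *$|h(\theta_\ell)-\mu^*|\le\epsilon_\ell/4$, and $0.88\mu\le\tau_\ell\le\mu$.*
3. *$\mathcal A_{\ell+1}=\{a\in\mathcal A:\langle\theta_\ell,a\rangle\ge\tau_\ell\}$, and this set has diameter at most $r/8$.*

*Proof.* The gap of an arm $a$ is at most $\Delta(a)$, so the containment follows from Lemma 4.1. Lemma B.1 with $b=0$ shows that no nonzero vector is orthogonal to $\mathcal A_\ell$. Lemma B.1 with $u=\theta_\ell-\theta^*$ and $b=\epsilon_\ell/4$ gives claim 1.

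By Lemma B.2, every arm outside $\mathcal A_\ell$ has $\langle\theta_\ell,a\rangle\le\mu-2.64\epsilon_\ell$. By (5), $\langle\theta_\ell,a^*\rangle\ge\mu-0.251\epsilon_\ell$. Hence $h(\theta_\ell)$ is attained in $\mathcal A_\ell$, and all arms outside $\mathcal A_\ell$ lie strictly below the level $\tau_\ell$. This proves the identity in claim 3. Together with $\mathcal E$ and $\epsilon_\ell\le\mu/20$, it also proves claim 2.

Finally, Lemma 4.1 and (5) give $\mathcal A_{\ell+1}\subseteq K(3\epsilon_\ell)$, which has diameter at most $r/8$. □

### C.3 PROOF OF LEMMA 4.2

The lower bound is part of Lemma C.1. For the upper bound, we show that a support point far above the cut could be moved to an active arm that violates (2).

Fix $a\in\operatorname{supp}\pi_{\ell+1}$, and put

$$W=W_{\ell+1},\qquad z=W^{-1}a,\qquad q=\langle z,a\rangle .$$

We have $\kappa\le\zeta\le1/20000$ and $d\ge2$, so $q\ge(1-\kappa)d\ge16/9$. By Cauchy–Schwarz and (2),

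$$\langle z,a'\rangle\le\sqrt{q(1+\kappa)d}\le q\sqrt{\tfrac{1+\kappa}{1-\kappa}}\le(1+2\kappa)q\qquad\text{for all }a'\in\mathcal A_{\ell+1}.\tag{7}$$

We first show that $z$ is long. Since $q=z^\top Wz=\sum_{a'}\pi_{\ell+1}(a')\langle z,a'\rangle^2$, some support point $a'$ has $\langle z,a'\rangle\le\sqrt q$. The diameter bound gives

$$\frac q4\le q-\sqrt q\le\langle z,a-a'\rangle\le\frac{r\|z\|}8,\qquad\text{so}\qquad r\|z\|\ge2q.\tag{8}$$

Now take $\lambda\in(2\zeta,1/4]$ and move $a$ toward the inner ball:

$$y=(1-\lambda)a+\lambda r\,z/\|z\|\in K.$$

By (8) and Lemma C.1,

$$\langle z,y\rangle\ge q+\tfrac\lambda2\,r\|z\|>0,\qquad\langle\theta_\ell,y\rangle\ge\langle\theta_\ell,a\rangle-3\lambda\mu>0 .$$

Since $\lambda/2-\gamma/r>\kappa$, (4) and (8) give

$$\langle z,[y]\rangle\ge q+\Big(\frac\lambda2-\frac\gamma r\Big)r\|z\|>(1+2\kappa)q .$$

By (7), the arm $[y]$ is not in $\mathcal A_{\ell+1}$. Lemma C.1 and (4) then yield

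$$\tau_\ell>\langle\theta_\ell,[y]\rangle\ge\langle\theta_\ell,a\rangle-3\lambda\mu-1.5\zeta\mu .$$

Letting $\lambda\downarrow2\zeta$ completes the proof. □

## D INVERSE ESTIMATOR PROPERTIES

### D.1 PROOF OF THEOREM 4.1

Write $\epsilon=\epsilon_\ell$, $\vartheta=\tau_\ell w_\ell$ and $u=\vartheta-\theta_\ell$. Then

$$u=V_{\ell+1}^{-1}\sum_{t\in I_{\ell+1}}a_t\big(\tau_\ell-\langle\theta_\ell,a_t\rangle\big).$$

By Lemma 4.2, this is the least-squares fit to at most $2n_{\ell+1}$ responses, each of size at most $8\zeta\mu$. Fitted values are an orthogonal projection of the responses, so $\|u\|_{V_{\ell+1}}\le8\zeta\mu\sqrt{2n_{\ell+1}}$. By (6),

$$|\langle u,a\rangle|\le b:=12\sqrt d\,\zeta\mu\le0.006\epsilon\qquad\text{for }a\in\mathcal A_{\ell+1}.$$

Lemma B.1 at scale $\epsilon/2$ gives $\|u\|\le4b\mu/(r\epsilon)$. Combined with Lemma C.1, it also gives

$$|\langle\vartheta-\theta^*,y\rangle|\le0.2525\epsilon+1.01b\le0.26\epsilon\qquad\text{on }K(1.45\epsilon).\tag{9}$$

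By Lemma B.2, $\langle\vartheta,y\rangle\le\mu-1.19\epsilon$ on $K\setminus K(1.45\epsilon)$, whereas $\langle\vartheta,a^*\rangle\ge\mu-0.261\epsilon$. So $h(\vartheta)$ is attained in $\mathcal A\cap K(1.45\epsilon)\subseteq\mathcal A_{\ell+1}$. The maximum $h(\theta_\ell)$ is also attained in $\mathcal A_{\ell+1}$. Hence $\beta=h(\vartheta)-h(\theta_\ell)$ satisfies $|\beta|\le b$.

Since $\tau_\ell>0$ and $h$ is positively homogeneous,

$$\tilde\theta_\ell=\frac{2\epsilon\,\vartheta}{h(\vartheta)-\tau_\ell}=\frac{2\epsilon}{2\epsilon+\beta}\,\vartheta .$$

Therefore

$$\|\tilde\theta_\ell-\theta_\ell\|=\frac{\|2\epsilon u-\beta\theta_\ell\|}{2\epsilon+\beta}\le\frac{9.5\,b\mu}{1.99\,r\epsilon},\qquad |h(\tilde\theta_\ell)-h(\theta_\ell)|=\frac{\tau_\ell|\beta|}{2\epsilon+\beta}\le\frac{b\mu}{1.99\,\epsilon}.$$

Substituting $b$ and using $|h(\theta_\ell)-\mu^*|\le\epsilon/4$ proves both bounds. □

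### D.2 PROOF OF THEOREM 4.2

Apply Lemma B.3 to phases $k,\dots,L-1$, with $Z_\ell$ from Appendix C.1 and $B_\ell=\varphi_\ell V_\ell^{-1/2}$. Recall that $\varphi_\ell=0$ if $V_\ell$ is singular. Then

$$S=\sum_{\ell=k}^{L-1}\varphi_\ell(\theta_\ell-\theta^*),\qquad U=\sum_{\ell=k}^{L-1}\varphi_\ell .$$

For any constant $v>0$, Markov's inequality shows that with probability at least $1-\alpha$,

$$\|S\|^2\le(v+U)\big(\log(1+U/v)+2\log(1/\alpha)\big).$$

If also $U\ge v$, then $\|S/U\|^2\le\frac2U\big(\frac Uv+2\log\frac1\alpha\big)\le\frac4v\log\frac e\alpha$. On $\mathcal E$, Theorem 4.1 bounds each $\|\tilde\theta_\ell-\theta_\ell\|$ by $D$. Thus, whenever $U\ge v$ holds on $\mathcal E$,

$$\|\hat\theta-\theta^*\|\le2\sqrt{\log(e/\alpha)/v}+D\quad\text{with probability at least }1-p-\alpha.\tag{10}$$

It remains to choose $v$. Since $L(L+1)\le6k(k+1)$ and $J_k\ge2>\log6$, we have $J_\ell\ge J/2$ for all $\ell\ge k$.

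*(a)* For $k\le\ell<L$ and any $u$, Lemma B.1 and (6) give

$$\|u\|\le\frac{2\mu}{r\epsilon_\ell}\max_{a\in\mathcal A_\ell}|\langle u,a\rangle|\le\frac{2\iota\mu}{r\sqrt{J_\ell}}\|u\|_{V_\ell}.$$

So $\operatorname{tr}V_\ell^{-1}\le8d\iota^2\mu^2/(r^2J)$. There are at least $L/2$ such phases, and (10) applies with $v=LJr^2/(16d\iota^2\mu^2)$.

*(b)* The spread arms $a^1,\dots,a^d$ have gaps at most $5\epsilon_L\le3\epsilon_{L-1}$, so they lie in $\mathcal A_{L-1}$. By (6),

$$c^2\epsilon_L^{2/\omega}\operatorname{tr}V_{L-1}^{-1}\le\sum_{i=1}^d\|a^i\|^2_{V_{L-1}^{-1}}\le\frac{8d\iota^2\epsilon_L^2}{J}.$$

Since $U\ge\varphi_{L-1}$, (10) applies with

$$v^{-1/2}=\frac\iota c\sqrt{\frac{8d}J}\,\epsilon_L^{\frac{\omega-1}\omega}\le\frac{7\,\iota^{1/\omega}\,d^{\frac{2\omega-1}{2\omega}}}{c\,J^{\frac1{2\omega}}\,T^{\frac{\omega-1}{2\omega}}},$$

where the inequality follows from (3). □

### D.3 PROOF OF COROLLARY 4.1

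Let $\vartheta=\tau_{L-1}w_{L-1}$. By (5), the midpoint $m^i$ of $y^*$ and the spread arm $a^i$ lies in $K(2.9\epsilon_L)$. Since $a^i=2m^i-y^*$, (9) gives $|\langle\vartheta-\theta^*,a^i\rangle|\le2\epsilon_L$. Hence

$$\|\vartheta-\theta^*\|\le2\sqrt d\,\epsilon_L^{(\omega-1)/\omega}/c.$$

Lemma C.1 and the bound on $\|u\|$ in Appendix D.1 give $\|\vartheta\|\le1.53\mu/r$, so $\|w_{L-1}\|\le2/r$. We also have $\sqrt{\epsilon_L}\le\epsilon_k\le\sqrt{2\epsilon_L}$ and $\epsilon_L\le1/4$. By Theorem 4.1 and Lemma C.1,

$$|h(\tilde\theta_k)-\tau_{L-1}|\le\frac{\epsilon_k}4+\frac{0.007\mu\epsilon_L}{\epsilon_k}+4.5\epsilon_L\le(3+\mu)\sqrt{\epsilon_L}.$$

The claim follows from $\check\theta-\vartheta=(h(\tilde\theta_k)-\tau_{L-1})\,w_{L-1}$. □

## E EQUIVALENCE AND LOWER BOUND PROOFS

### E.1 PROOF OF THEOREM 5.1

We follow the classical device of plugging an estimate into a conditional law [Le Cam, 1986]. It works here because Theorem 4.1 determines almost all of the sufficient statistic. Below, $C$ denotes constants that depend only on $d,K,\Theta,\iota$.

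**Uniformity.** We claim that $k_0=\sup_{\theta\in\Theta}\ell_0(\theta)$ is finite. Since $0\notin\Theta$, the value $\mu$ is bounded below on $\Theta$ by a positive constant. If the claim failed, there would be $\theta^j\to\theta\in\Theta$ and pairs of points of $K$, more than $r/8$ apart, whose suboptimality under $\theta^j$ tends to zero. Their subsequential limits would contradict the regularity of $\theta$.

Since $\zeta\le n_L^{-3/2}\le8^{-L}$, Assumption 4.1 holds throughout $\Theta$ once $L\ge C$. For smaller $L$, the theorem holds by enlarging its constants.

Let $\bar D$ be the maximum of $D$ over $\Theta$. Since $1/\epsilon_L\le\sqrt{n_L}$, we have $\bar D\le C/n_L$. Define

$$F=\big\{\|\tilde\theta_\ell-\theta_\ell\|\le\bar D\ \text{ for all }k_0\le\ell<L\big\}.$$

This event is determined by $X$ and does not involve $\theta$. Write $P_\theta$ for the law of $X$. By Theorem 4.1, $P_\theta(F)\ge1-p$ for all $\theta\in\Theta$. We may assume $p<1$.

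**The map $\Psi$.** Let $G=\sum_{\ell<L}\sum_{t\in I_\ell}a_tx_t$. The Gaussian likelihood ratio is

$$\frac{dP_\theta}{dP_0}=\exp\Big(\langle\theta,G\rangle-\frac12\sum_{\ell<L}\|\theta\|_{V_\ell}^2\Big),$$

and the second term in the exponent is determined by $Y$. Fix a regular conditional law $P_0(\cdot\mid Y)$ of $X$ given $Y$. For $\vartheta\in\mathbb R^d$, define the probability measure

$$Q_\vartheta(dX\mid Y)\ \propto\ \mathbf 1_F\,e^{\langle\vartheta,G\rangle}\,P_0(dX\mid Y).$$

If the normalizing constant is zero or infinite, use $P_0(\cdot\mid Y)$ instead. By Bayes' formula, $Q_\theta(\cdot\mid Y)$ is the conditional law of $X$ given $Y$ under $P_\theta(\cdot\mid F)$.

Let $\Psi(Y)$ be a draw from $Q_{\hat\theta}(\cdot\mid Y)$, where $\hat\theta$ is the output of Algorithm 2. Splitting both laws according to $F$ gives

$$\mathrm{TV}\big(\mathrm{Law}_\theta(\Psi(Y)),P_\theta\big)\le p+\mathbb E_\theta\Big[\mathbf 1_F\,\mathrm{TV}\big(Q_{\hat\theta}(\cdot\mid Y),Q_\theta(\cdot\mid Y)\big)\Big].\tag{11}$$

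**The unobserved part of $G$.** Fix $\theta\in\Theta$ and put

$$\xi=\sum_{\ell<k_0}\sum_{t\in I_\ell}a_t\big(x_t-\langle\theta,a_t\rangle\big),\qquad\xi'=\sum_{\ell=k_0}^{L-1}V_\ell(\theta_\ell-\tilde\theta_\ell),\qquad H=\xi+\xi'.$$

Then $G-H=\sum_{\ell<k_0}V_\ell\theta+\sum_{\ell=k_0}^{L-1}V_\ell\tilde\theta_\ell$ is a function of $Y$.

On $F$, we have $\|\xi'\|\le3n_LR^2\bar D\le C$. Also $\xi=\sum_{\ell<k_0}V_\ell^{1/2}Z_\ell$, and

$$\sum_{\ell<k_0}\operatorname{tr}V_\ell\le2R^2\sum_{\ell<k_0}n_\ell\le CJ.$$

Choose $v=CJ$ large enough that this sum is at most $v$ and that $\|\xi'\|\le\sqrt v$ on $F$. Lemma B.3 gives $\mathbb E_\theta e^{\|\xi\|^2/(4v)}\le\sqrt2$. On $F$ we have $\|H\|/\sqrt v\le2+\|\xi\|^2/(4v)$, so

$$\mathbb E_\theta\big[\mathbf 1_F\,e^{\|H\|/\sqrt v}\big]\le\sqrt2\,e^2<11.\tag{12}$$

**Comparing the conditional laws.** For a probability measure $Q$ and a positive $Q$-integrable function $f$,

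$$\mathrm{TV}\Big(\frac{fQ}{Q[f]},\,Q\Big)\le\tfrac12\big(|1-Q[f]|+Q[|f-1|]\big)\le Q[|f-1|].$$

Because $G-H$ is a function of $Y$, the measure $Q_{\hat\theta}(\cdot\mid Y)$ is $Q_\theta(\cdot\mid Y)$ reweighted by $f=e^{\langle\hat\theta-\theta,H\rangle}$ whenever $f$ is integrable. Thus, if $\|\hat\theta-\theta\|\le\rho$,

$$\mathrm{TV}\big(Q_{\hat\theta}(\cdot\mid Y),Q_\theta(\cdot\mid Y)\big)\le Q_\theta\big[e^{\rho\|H\|}-1\ \big|\ Y\big].$$

If $f$ is not integrable, the right side is infinite and the bound still holds.

Suppose $\rho\sqrt v\le1$. By convexity, $e^{\rho\|H\|}-1\le\rho\sqrt v\,e^{\|H\|/\sqrt v}$. Combining this with (11) and (12) yields

$$\mathrm{TV}\big(\mathrm{Law}_\theta(\Psi(Y)),P_\theta\big)\le p+P_\theta\big(\|\hat\theta-\theta\|>\rho\big)+11\rho\sqrt v.\tag{13}$$

If $\rho\sqrt v>1$, then (13) is trivial.

Take $\rho$ to be the bound of Theorem 4.2(a) with $\alpha=1/L$. The middle term of (13) is at most $p+1/L$. Since $v=CJ$ and $\bar D\sqrt J\le C4^{-L}$, the last term is at most $C\sqrt{\log L/L}$. This proves the first claim.

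For spread instances, use Theorem 4.2(b) with $\alpha=\epsilon_L$, together with $T\ge n_L$. The middle term is then at most $p+\epsilon_L$, and $\rho\sqrt v\le C'\sqrt L\,\epsilon_L^{(\omega-1)/\omega}$. □

### E.2 PROOF OF THEOREM 5.2

Let $\theta'=\theta^*+z/\sqrt{8\Gamma}$. Stop the trajectory, before the reward is drawn, at the first round $t$ with $|\langle z,a_t\rangle|>b_\ell$, where $\ell$ is the phase of round $t$. By Lemma 4.1, this happens under $\theta^*$ with probability at most $p$.

By the chain rule, the KL divergence between the two laws of the stopped trajectory is at most

$$\sum_{\ell\le L}2n_\ell\cdot\frac{b_\ell^2}{16\Gamma}=\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $e_0$ and $e_1$ be the probabilities of error at least $1/\sqrt{32\Gamma}$ under $\theta^*$ and $\theta'$. Consider the event that the trajectory is not stopped and the estimate is at distance less than $1/\sqrt{32\Gamma}$ from $\theta^*$. Its probability is at least $1-p-e_0$ under $\theta^*$ and at most $e_1$ under $\theta'$. Hence $e_0+e_1\ge3/4-p$. □

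## F PROOF OF PROPOSITION 4.1

In both examples, the design and the order of play depend only on the phase index and the active set.

*Part 1.* Let $\theta^*\in\{(1,0),(2,0)\}$. The arms $(1,\pm1)$ have gap zero, so on $\mathcal E$ they are always active. The uniform design on them has $W=I$. It is G-optimal because $\|a\|^2\le2$ on the square. Let the demonstrator use this design, in a fixed order, whenever both arms are active. On $\mathcal E$, she plays the same sequence under both parameters.

*Part 2.* Let

$$\mathcal A=\{(1,0)\}\cup\Big\{\Big(1-\epsilon_j,\ \pm\sqrt{2\epsilon_j-\epsilon_j^2}\Big):j\ge1\Big\},\qquad\theta^*\in\{(2.6,0),\,(3,0)\}.$$

Under either parameter, the $j$th pair of arms has gap in $(5\epsilon_{j+1},3\epsilon_j]$. By Lemma 4.1, on $\mathcal E$ this pair belongs to $\mathcal A_\ell$ exactly when $j\ge\ell$. The active sets, and hence the actions, are therefore the same under both parameters.

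The $L$th pair has gap at most $3\epsilon_L$. Its matrix has singular values $\sqrt2(1-\epsilon_L)$ and $\sqrt{2(2\epsilon_L-\epsilon_L^2)}$, both at least $\sqrt{\epsilon_L}$. So both instances are $(2,1)$-spread. □
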